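# The Price of Convex Stability: Asymptotically Sharp Orders for Rational Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A long convolution can be distilled into a recurrence by fitting the coefficients of a rational transfer function, provided the denominator is kept stable. A common way to ensure this is to confine the coefficients to a convex set. We determine how much extra order such a constraint requires in the worst case.

Consider all filters of order $d$ with poles in a compact subset $E$ of the open unit disc. Let $d\,g(\theta)$ be the largest all-pass group delay that their poles can produce at frequency $\theta$. As $d\to\infty$ and the permitted relative $\ell_2$ error tends to zero, the least order at which one convex set of stable denominators serves all these filters is $(1+o(1))\,d\cdot\operatorname{mean}(g)$. If the set must contain the zero coefficient vector, the least order is $(1+o(1))\,d\cdot\max(g)$, and an $\ell_1$ ball attains it. Both laws are uniform over regions $E$ that are star-shaped about $0$.

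For complex coefficients and hyperbolically convex $E$, the overhead $\operatorname{mean}(g)$ equals $1+(\text{area}+\text{perimeter})/2\pi$. For poles in $[0,\rho]$, moving the center of the constraint lowers the asymptotic overhead from $\tau=\frac{1+\rho}{1-\rho}$ to $1+\frac1\pi\log\tau$, and no convex constraint does better.

## 1 Introduction

Long convolution sequence models such as Hyena [2] are cheap to train but costly to decode. Massaroli et al. [1] reduce the decoding cost by replacing each pre-trained filter with a state-space model of small order. The order then determines the time and memory spent per token.

Their method optimizes poles and residues, which costs $O(dL)$ per evaluation of an order-$d$ filter of length $L$. Optimizing the coefficients of the transfer function would cost only $O(L\log L)$. The obstacle is stability. They describe the choice of a stability constraint on the denominator as an open problem, and report that standard normalizations distill poorly at reasonable orders [1, Appendix B.2].

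In this work we ask whether a better *convex* constraint could close this gap. The question covers every norm ball and every semidefinite description, with or without auxiliary variables.

**Group delay sets the order.** The order of a filter is the average over frequency of the group delay of its poles. For a class of filters, we find three regimes:

- **No constraint beyond stability.** The order needed is the *largest average* group delay, which is $d$.
- **The best convex constraint.** It is the *average of the largest* group delay.
- **The best convex constraint containing the origin.** It is the *peak of the largest* group delay.

The last two statements are asymptotic in large $d$ and small error, with leading constant one (Theorem 3.1). The lower bounds allow an error that does not shrink with $d$. The upper bounds represent every filter exactly.

**Consequences.** For poles anywhere in a disc of radius $\rho$, every convex constraint needs order $\Omega(d/(1-\rho))$ once $d$ is large and the error is small. For real poles, an explicit off-center constraint needs only a logarithmic overhead. In both cases, a single frozen denominator already reaches small error at the optimal order. Thus learning the denominator within a fixed convex set saves nothing to leading order in the worst case.

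## 2 Preliminaries and Related Work

**Rational forms.** Coefficients lie in $\mathbb F=\mathbb R$ or $\mathbb C$. A *denominator* of order $n$ is a monic polynomial $q(z)=z^n+a_1z^{n-1}+\dots+a_n$. It is *stable* if its roots lie in the open unit disc $\mathbb D$. For stable $q$, put
$$V_q=\{b/q:\ b\in\mathbb C[z],\ \deg b<n\}.$$
We omit the pass-through tap $h_0$, which distillation copies. For an arc $I$ of the unit circle, write $\langle f\rangle_I=\frac1{2\pi}\int_I f\,d\theta$, and drop $I$ for the whole circle. The norm $\|H\|_2=\langle|H|^2\rangle^{1/2}$ is the $\ell_2$ norm of the full impulse response. Logarithms are natural.

**Group delay.** For stable $p$ with roots $\lambda_1,\dots,\lambda_d$, define
$$P_\lambda(\theta)=\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2},\qquad G_p=\sum_{j=1}^dP_{\lambda_j}.$$
The function $G_p$ is the group delay of the all-pass filter with these poles. Since $\langle P_\lambda\rangle=1$, we have $\langle G_p\rangle=d$.

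**Pole regions.** Let $E\subset\mathbb D$ be nonempty and compact. When $\mathbb F=\mathbb R$, we always assume that $E$ is closed under conjugation and that $d$ is even. A denominator over $\mathbb F$ is *admissible* if it has order $d$ and all its roots lie in $E$. Set
$$Q_\lambda=\begin{cases}P_\lambda&\mathbb F=\mathbb C,\\ \tfrac12(P_\lambda+P_{\bar\lambda})&\mathbb F=\mathbb R,\end{cases}\qquad\qquad g(\theta)=\max_{\lambda\in E}Q_\lambda(\theta).$$
Every admissible $p$ satisfies $G_p\le dg$. Let $p_\lambda$ be $(z-\lambda)^d$ in the complex case and $[(z-\lambda)(z-\bar\lambda)]^{d/2}$ in the real case. Then $G_{p_\lambda}=dQ_\lambda$, so $dg$ is exactly the upper envelope of the admissible group delays.

For $M\ge1$, we call $E$ *$M$-regular* if
$$g(\theta)\,|e^{i\theta}-\lambda|\ge 1/M\qquad\text{for all }\theta\text{ and all }\lambda\in E.$$
By compactness, every $E$ is $M$-regular for some $M$. Regions that allow every pole to be damped further are regular with an absolute constant.

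> **Lemma 2.1.** If $E$ is star-shaped about $0$, it is $16$-regular. If $E$ is $M$-regular, then $g\ge1/(2M)$, the function $1/g$ is $2M$-Lipschitz, and for all $\theta,\omega$ in an arc $I$ and all $\lambda\in E$,
> $$Q_\lambda(\omega)\ge e^{-4\pi M\langle g\rangle_I}Q_\lambda(\theta),\qquad g(\omega)\ge e^{-4\pi M\langle g\rangle_I}g(\theta).$$

### 2.1 Stability Constraints

The set of stable denominators is not convex for $n\ge3$, so convex subsets are widely used. Parnichkun et al. [3] test the $\ell_1$ (Montel) constraint in sequence models and find it restrictive. Filter design and control use convex sets around a chosen central polynomial, defined through Rouché's theorem [5] or positive realness [6]. Our upper bound uses a set of the first kind. What is new is the choice of center and the proof that it is optimal.

The closest earlier result is due to Hardt, Ma and Recht [4]. They multiply a denominator by an extra factor to move it into a particular convex set containing the origin. For distinct poles of modulus at most $\rho$, their extra order is $O((1-\rho)^{-1})$ times the logarithm of a quantity that depends on the pole separation. We use the same idea of adding poles that cancel. Our bound has no dependence on separation and has the optimal leading constant. We know of no earlier lower bound that applies to all convex constraints.

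Approximation with fixed poles is classical, as is the role of $G_p$ as the diagonal of a reproducing kernel [8]. The threshold $d\frac{1+\rho}{1-\rho}$ also appears in the decay of the coefficients of powers of a Blaschke factor [9]. Other lower bounds for state-space models concern real diagonal parametrizations [10] and contraction margins [11]. Those restrict where the poles may lie, whereas a convex coefficient constraint can allow a pole anywhere in $\mathbb D$.

## 3 The Price of Convex Stability

We study the following version of the distillation problem.

> Find a convex set $\mathcal C$ of stable denominators of order $n$ over $\mathbb F$, with $n$ as small as possible, that has the following property. For every admissible $p$ and every $H\in V_p$ over $\mathbb F$, some $q\in\mathcal C$ and some $\hat H\in V_q$ over $\mathbb F$ satisfy $\|H-\hat H\|_2\le\varepsilon\|H\|_2$.

The set may depend on $E$, $d$ and $\varepsilon$. Numerators are unconstrained. Let $n_{\rm cvx}(\varepsilon)$ be the least possible order. Call $\mathcal C$ *anchored* if it contains $z^n$, the denominator with $a=0$. Every norm ball centered at $a=0$ is anchored. Let $n_{\rm anc}(\varepsilon)$ be the least order among anchored sets.

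> **Theorem 3.1.** Let $E$ be $M$-regular, $d\ge2$ and $0\le\varepsilon<1$.
>
> **(a)** With $\delta_-=30\sqrt{M(\varepsilon+1/d)}$,
> $$n_{\rm cvx}(\varepsilon)\ge(1-\delta_-)\,d\,\langle g\rangle,\qquad n_{\rm anc}(\varepsilon)\ge(1-\delta_-)\,d\,\|g\|_\infty .$$
>
> **(b)** There is an absolute constant $C$ such that, if $d/\log d\ge CM$ and $\delta_+=C(M\log d/d)^{1/4}$, then
> $$n_{\rm cvx}(0)\le(1+\delta_+)\,d\,\langle g\rangle,\qquad n_{\rm anc}(0)\le(1+\delta_+)\,d\,\|g\|_\infty .$$
> The first bound is attained by $\{q:\ |q-q_0|\le\frac12|q_0|\text{ on }|z|=1\}$ for an explicit $q_0$. The second is attained by $\{q:\ \sum_i|a_i|\le\frac12\}$. At these orders, the centers $q_0$ and $z^n$ alone achieve relative error at most $1/(16d^2)$.

For star-shaped regions we may take $M=16$. The terms $\delta_\pm$ are then independent of how close the poles come to the unit circle. Using only the denominator $z^n$ means truncating the filter and caching the last $n$ inputs, so anchored constraints are asymptotically no better than a cache.

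The proof has four steps, which we now state. All proofs are in Appendix B.

### 3.1 Convexity Fixes the Group Delay

The endpoints of a stable segment of polynomials differ in phase by less than $\pi$ [7]. We use this classical fact in the following form.

> **Lemma 3.2.** If every denominator on the segment between $q_0$ and $q$ is stable, then $|\langle G_q\rangle_I-\langle G_{q_0}\rangle_I|\le2$ for every arc $I$.

All members of a convex stable set therefore distribute their $n$ units of group delay over frequency in nearly the same way.

### 3.2 Accurate Fits Must Reproduce the Group Delay

An approximant need not have any pole close to a pole of its target. For a suitably chosen target, it must still supply the same group delay.

> **Lemma 3.3.** For each stable $p$ of order $d$ there is $H_p\in V_p$ with $\|H_p\|_2=1$, real if $p$ is real, with the following property. If $q$ is stable and $\operatorname{dist}(H_p,V_q)\le\varepsilon$, then for every arc $I$,
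> $$\langle G_q\rangle_I^{1/2}\ \ge\ \langle G_p\rangle_I^{1/2}-\varepsilon\sqrt d .$$
> In particular, $\langle G_q\rangle_I\ge\langle G_p\rangle_I-2\varepsilon d$.

The filter $H_p$ is the maximum-phase filter with power spectrum $G_p/d$. The proof counts dimensions locally, in the spirit of Landau's density theorem [13]. To obtain Theorem 3.1(a), we cut the circle into short arcs and choose a different target for each. By Lemma 3.2, a single denominator must meet all their demands at once.

### 3.3 Choosing a Center

We now build a denominator whose group delay just exceeds the envelope $dg$. Given $n$ and a small $\gamma>0$, put $\alpha=\gamma^2/(4M)$ and
$$q_0(z)=\prod_{j=1}^n(z-\mu_j),\qquad \mu_j=\Big(1-\frac{\alpha}{g(\theta_j)}\Big)e^{i\theta_j},\qquad \langle g\rangle_{[0,\theta_j]}=\frac{j-1/2}{n}\langle g\rangle. \tag{3.1}$$
When $\mathbb F=\mathbb R$, the function $g$ is even and $q_0$ is real. We measure the quality of a fixed denominator by
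$$\Delta(p,q)=\max\{\operatorname{dist}(H,V_q):\ H\in V_p,\ \|H\|_2=1\}.$$

> **Lemma 3.4.** Let $E$ be $M$-regular, $0<\gamma\le1/40$ and $d>16\pi M/\gamma^3$. If $n\ge(1+20\gamma)d\langle g\rangle$, then (3.1) is stable, and every admissible $p$ satisfies
> $$\Delta(p,q_0)\le C_0\exp\big(-\gamma^4d/(8M)\big),$$
> where $C_0$ is absolute. If $n\ge(1+20\gamma)d\|g\|_\infty$, the same bound holds for $q_0=z^n$.

### 3.4 From Approximate to Exact Distillation

If $q_0$ approximates all of $V_p$ well, a small change to $q_0$ makes it divisible by $p$. The accuracy required depends only on $d$.

> **Lemma 3.5.** Let $p$ and $q_0$ be stable denominators over $\mathbb F$ of orders $d$ and $n$, with $\Delta(p,q_0)\le1/(16d^2)$. Then $p$ divides a denominator $q$ over $\mathbb F$ of order $n$ such that $|q-q_0|\le\frac12|q_0|$ on the unit circle. If $q_0=z^n$, we may also require $\sum_i|a_i|\le\frac12$.

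## 4 The Geometry of the Overhead

Give $\mathbb D$ the hyperbolic metric $2|dz|/(1-|z|^2)$. The perimeter of a geodesic segment is counted as twice its length.

> **Theorem 4.1.** If $\mathbb F=\mathbb C$ and $E$ is hyperbolically convex, then
> $$\lim_{d\to\infty}\frac{n_{\rm cvx}(0)}{d}=\langle g\rangle=1+\frac{\operatorname{Area}(E)+\operatorname{Perimeter}(E)}{2\pi}.$$

Table 4.1 lists common regions, with $\tau=(1+\rho)/(1-\rho)$.

| Pole region | $\mathbb F$ | Best convex set, $\langle g\rangle$ | Best anchored set, $\max g$ |
|---|---|---|---|
| disc of radius $\rho$ | $\mathbb C$ | $\tau$ | $\tau$ |
| disc of radius $\rho$ | $\mathbb R$ | $\tau/2+O(1+\log\tau)$ | $\tau$ |
| $[-\rho,\rho]$ | either | $1+\frac2\pi\log\tau$ | $\tau$ |
| $[0,\rho]$ | either | $1+\frac1\pi\log\tau$ | $\tau$ |

*Table 4.1: The limit, as $d\to\infty$, of the order needed for exact distillation divided by $d$.*

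For poles in $[0,0.999]$, the two overheads are about $3.4$ and $1999$. For star-shaped $E$, the upper bounds $O(d\langle g\rangle)$ and $O(d\|g\|_\infty)$ hold at every $d$, since we can pad $p$ with roots at $0$ until Theorem 3.1(b) applies.

The constants in Theorem 3.1 are large, but the obstruction already appears at the orders used in [1].

> **Proposition 4.2.** Let $0\le\rho<1$ and $H=\sqrt{1-\rho^2}\,(1-\rho z)^{d-1}/(z-\rho)^d$, a filter of unit energy. Suppose $q$ belongs to an anchored convex set of stable denominators of order $n$, and $\operatorname{dist}(H,V_q)\le\varepsilon\le2^{-1/2}$. Then
> $$n\ge\frac{\pi\tau}{2}\Big(d\,(2^{-1/2}-\varepsilon)^2-2\Big).$$

With $d=16$ and $\rho=0.99$, a relative error of 10% requires order above 1200. This holds even if the anchored set is designed for this one filter.

## 5 Conclusion

We have determined, to leading order, the worst-case cost of enforcing stability through a convex set of denominator coefficients. Among anchored sets, $\ell_1$ normalization is already asymptotically optimal. Moving the center helps by the ratio of the peak of $g$ to its mean.

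The results concern infinite-horizon $\ell_2$ error and worst-case targets. They do not show that any particular pre-trained filter is hard. They also leave room for constraints that are re-centered during optimization, and for nonlinear parametrizations such as modal forms [1], reflection coefficients and all-pass cascades [12].

---

# Supplementary Material

## A Linear Systems

We collect the standard facts used in the proofs. Let $\mathcal H^2$ be the Hardy space of the disc, viewed inside $L^2$ of the circle. Let $\Pi_+$ be the orthogonal projection onto it, and put $\Pi_-=\mathrm{Id}-\Pi_+$. The map $Jf=\bar z\bar f$ preserves moduli and satisfies $J\Pi_+=\Pi_-J$. We write $\|f\|_W$ for the sum of the absolute values of the Fourier coefficients of $f$.

**Model spaces** [14]. For stable $p$ of order $d$, put $p^*(z)=\prod_j(1-\bar\lambda_jz)$ and $B_p=p/p^*$. Then $|B_p|=1$ on the circle, and
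$$\mathcal K_p:=\{b/p^*:\deg b<d\}=\mathcal H^2\ominus B_p\mathcal H^2,\qquad V_p=\bar B_p\mathcal K_p=J\mathcal K_p .$$
The orthogonal projection of $f\in\mathcal H^2$ onto $\mathcal K_p$ is $B_p\Pi_-(\bar B_pf)$. Every orthonormal basis $(e_j)$ of $\mathcal K_p$ or of $V_p$ satisfies
$$\sum_j|e_j|^2=G_p\quad\text{on the circle}. \tag{A.1}$$
Indeed, the sum does not depend on the basis, and the Takenaka–Malmquist basis has $|e_j|^2=P_{\lambda_j}$.

**The error operator.** For stable $p$ and $q$, define
$$\Gamma:\mathcal H^2\to V_p,\qquad \Gamma u=\Pi_-(B_q\bar B_pu).$$
The projection of $H\in V_p$ onto $V_q$ is $\bar B_q\Pi_+(B_qH)$, and $\Gamma$ vanishes on $B_p\mathcal H^2$. Hence
$$\operatorname{dist}(\bar B_pu,V_q)=\|\Gamma u\|_2\quad(u\in\mathcal K_p),\qquad\Delta(p,q)=\|\Gamma\|. \tag{A.2}$$
For bounded analytic $v$ we also have
$$\Gamma(vu)=\Pi_-(v\,\Gamma u). \tag{A.3}$$

**Peak gain** [15]. Let $F=\sum_{t\ge1}f_tz^{-t}\in V_p$. Its Hankel operator $\mathsf S_F:v\mapsto\Pi_-(Fv)$ has matrix $(f_{i+j+1})_{i,j\ge0}$ and rank at most $d$. The diagonal and the first superdiagonal together list every $f_t$. The absolute sum along each is at most the nuclear norm. Therefore
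$$\|F\|_\infty\le\|F\|_W\le2d\,\|\mathsf S_F\|\le2d\,\|F\|_\infty . \tag{A.4}$$

**Radial maximal function** [16]. For $u\in\mathcal H^2$, the function $\sup_{r<1}|u(re^{i\theta})|$ has $L^2$ norm at most an absolute constant times $\|u\|_2$. This is the Hardy–Littlewood maximal theorem.

## B Proofs

### B.1 Proof of Lemma 2.1

Suppose $E$ is star-shaped. Fix $\theta$ and $\lambda\in E$, and put $D=|e^{i\theta}-\lambda|$, so that $1-|\lambda|\le D\le2$. Choose $\lambda'\in[0,\lambda]$ with $1-|\lambda'|=\min(1,D)\ge D/2$. Then $|e^{i\theta}-\lambda'|\le2D$, and
$$g(\theta)\ge\tfrac12P_{\lambda'}(\theta)\ge\frac12\cdot\frac{D/2}{4D^2}=\frac1{16D}.$$

Now suppose $E$ is $M$-regular. Since $D\le2$, we have $g\ge1/(2M)$. For $\lambda\in E$,
$$|P_\lambda'|/P_\lambda\le2/|e^{i\theta}-\lambda|\le2Mg,$$
so $|(\log Q_\lambda)'|\le2Mg$. Integrating within $I$ gives the bound for $Q_\lambda$, and maximizing over $\lambda$ gives the bound for $g$. On short arcs this shows that $g$ is Lipschitz with $|g'|\le2Mg^2$ almost everywhere. Hence $1/g$ is $2M$-Lipschitz. ∎

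### B.2 Proof of Lemma 3.2

On the unit circle, $q/q_0$ avoids $(-\infty,0]$. Indeed, if it took a value $-s\le0$, the stable polynomial $(q+sq_0)/(1+s)$ would vanish there. So the principal argument of $q/q_0$ is smooth and lies in $(-\pi,\pi)$.

We have $\frac{d}{d\theta}\arg(e^{i\theta}-\lambda)=\frac12(1+P_\lambda)$. Since $q$ and $q_0$ have the same order, the derivative of $\arg(q/q_0)$ is $\frac12(G_q-G_{q_0})$. Its integral over $I$ has absolute value at most $2\pi$, which is the claim. ∎

### B.3 Proof of Lemma 3.3

The function $G_p|p^*|^2$ is a strictly positive trigonometric polynomial of degree at most $d-1$. By the Fejér–Riesz theorem, it equals $d|c|^2$ for a polynomial $c$ of degree less than $d$ with no zeros in the closed disc. We can take $c$ real when $p$ is real. Put
$$e=c/p^*,\qquad H_p=\bar B_pe=c/p .$$
Then $|e|^2=G_p/d$ and $\|H_p\|_2=1$. By (A.2), the hypothesis says that $\|\Gamma e\|_2\le\varepsilon$.

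Let $(e_j)$ be an orthonormal basis of $\mathcal K_p$. The functions $v_j=e_j/e$ are bounded and analytic in the disc, and $\sum_j|v_j|^2=d$ on the circle by (A.1). By (A.3),
$$\sum_j\|\Gamma e_j\|_2^2\le\sum_j\|v_j\Gamma e\|_2^2=d\,\|\Gamma e\|_2^2\le d\varepsilon^2 .$$
The functions $f_j=\bar B_pe_j$ form an orthonormal basis of $V_p$. Let $\hat f_j$ be their projections onto $V_q$. By (A.2), $\sum_j\|f_j-\hat f_j\|_2^2\le d\varepsilon^2$.

Let $k_\theta\in V_q$ represent evaluation at $e^{i\theta}$. Then $\hat f_j(e^{i\theta})$ is the inner product of $f_j$ with $k_\theta$. Bessel's inequality and (A.1) give
$$\sum_j|\hat f_j(e^{i\theta})|^2\le\|k_\theta\|_2^2=G_q(\theta).$$
The triangle inequality in $L^2(I;\mathbb C^d)$ now yields $\langle G_p\rangle_I^{1/2}\le\langle G_q\rangle_I^{1/2}+\varepsilon\sqrt d$.

For the last claim, use $(\sqrt x-t)_+^2\ge x-2t\sqrt x$ with $x=\langle G_p\rangle_I\le d$ and $t=\varepsilon\sqrt d$. ∎

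### B.4 Proof of Lemma 3.4

Put $w=g$ when $q_0$ is given by (3.1), and $w\equiv\|g\|_\infty$ when $q_0=z^n$. We first show that, for all $\theta$,
$$G_{q_0}(\theta)\ge(1+8\gamma)\,d\,w(\theta), \tag{B.1}$$
$$|e^{i\theta}-\lambda|\ge\frac{\alpha}{2w(\theta)}\quad\text{for every root }\lambda\text{ of }pq_0. \tag{B.2}$$
For roots of $p$, (B.2) follows from regularity. For $q_0=z^n$, both statements follow from $G_{q_0}=n$ and $1/w\le2M$. It remains to treat (3.1). Write $s_j=\alpha/g(\theta_j)=1-|\mu_j|$. Then $0<s_j\le\gamma^2/2$, so $q_0$ is stable.

**Distance to the roots.** Let $D=|e^{i\theta}-\mu_j|$. Then $D\ge s_j$ and $D\ge|\theta-\theta_j|/\pi$, where angles are compared along the circle. By Lemma 2.1,
$$\frac1{g(\theta)}\le\frac{s_j}{\alpha}+2M|\theta-\theta_j|\le\Big(\frac1\alpha+2\pi M\Big)D\le\frac{2D}{\alpha}.$$
This proves (B.2).

**The group delay of the center.** Starting at angle $0$, cut the circle into arcs $I_j\ni\theta_j$ with
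$$\int_{I_j}g=2\pi\langle g\rangle/n\le2\pi/d .$$
Fix $\theta$ and put $s=\alpha/g(\theta)\le\gamma^2/2$. By the Lipschitz bound on $1/g$,
$$1-\gamma\le g(\theta)/g(\omega)\le1+\gamma\qquad\text{whenever }|\omega-\theta|\le2s/\gamma .$$
Any arc of length $\gamma s$ in this window has $\int g\ge\gamma\alpha/2>2\pi/d$. Hence every $I_j$ that meets $U=\{\omega:|\omega-\theta|\le s/\gamma\}$ has length at most $\gamma s$ and lies in the window.

For such $j$ and any $\omega\in I_j$, we have $|s_j-s|\le\gamma s$ and $|\theta_j-\omega|\le\gamma s$. Therefore
$$P_{\mu_j}(\theta)\ge\frac{s_j(2-s_j)}{s_j^2+(\theta-\theta_j)^2}\ge\frac{(1-\gamma)^2}{(1+2\gamma)^2}\cdot\frac{2s}{s^2+(\theta-\omega)^2}.$$
Also $|I_j|\le(1+\gamma)\,2\pi\langle g\rangle/(n\,g(\theta))$. Averaging over $\omega\in I_j$ and summing over these $j$ gives
$$G_{q_0}(\theta)\ge(1-7\gamma)\,\frac{n\,g(\theta)}{\langle g\rangle}\cdot\frac1{2\pi}\int_U\frac{2s\,d\omega}{s^2+(\theta-\omega)^2}\ge(1-8\gamma)\,\frac{n\,g(\theta)}{\langle g\rangle}.$$
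The last step uses $\frac2\pi\arctan(1/\gamma)\ge1-\gamma$. Since $(1-8\gamma)(1+20\gamma)\ge1+8\gamma$ for $\gamma\le1/40$, (B.1) follows.

**Moving the contour.** We bound $\|\Gamma\|$ by integrating over a curve inside the disc, a device that goes back to Carleson [17]. Put
$$y(\theta)=\frac{\gamma\alpha}{2w(\theta)},\qquad z(\theta)=(1-y(\theta))e^{i\theta}.$$
Both $y$ and its Lipschitz constant are at most $\gamma^3/4$, so $|dz|\le2\,d\theta$. By (B.2), $y(\theta)\le\gamma|e^{i\theta}-\lambda|$ for every root $\lambda$ of $pq_0$. In particular, the curve encloses all these roots.

Let $x=|(z-\lambda)/(1-\bar\lambda z)|^2$ at $z=z(\theta)$. Then
$$\frac{(1-|z|^2)(1-|\lambda|^2)}{|1-\bar\lambda z|^2}=1-x\ \le\ -\log x\ \le\ \frac1x-1=\frac{(1-|z|^2)(1-|\lambda|^2)}{|z-\lambda|^2}.$$
Here $|1-\bar\lambda z|\le(1+\gamma)|e^{i\theta}-\lambda|$ and $|z-\lambda|\ge(1-\gamma)|e^{i\theta}-\lambda|$. Apply the lower bound to the roots of $q_0$ and the upper bound to those of $p$. Using (B.1) and $G_p\le dw$, we get
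$$\log\left|\frac{B_{q_0}(z)}{B_p(z)}\right|^2\le-(1-|z|^2)\,d\,w\left[\frac{1+8\gamma}{(1+\gamma)^2}-\frac1{(1-\gamma)^2}\right]\le-2\gamma\,y\,d\,w=-\gamma^2\alpha d .$$
Thus $|B_{q_0}/B_p|\le\exp(-\gamma^4d/(8M))$ on the curve.

Let $\Gamma$ be the error operator of $p$ and $q_0$. For polynomials $u$ and $v$, the inner product of $\Gamma u$ with $Jv$ is
$$\frac1{2\pi i}\oint_{|z|=1}\frac{B_{q_0}}{B_p}\,uv\,dz .$$
By Cauchy's theorem we may integrate over the curve $z(\theta)$ instead. Cauchy–Schwarz and the maximal theorem then bound the absolute value of the integral by $C_0\exp(-\gamma^4d/(8M))\|u\|_2\|v\|_2$. The lemma follows from (A.2). ∎

### B.5 Proof of Lemma 3.5

Write $B=B_p$ and $\Theta=B_{q_0}$. Let $\Gamma$ be the error operator of $p$ and $q_0$, and put $\beta=2d\|\Gamma\|\le1/(8d)$.

For bounded analytic $u$, (A.3) shows that the Hankel operator of $\Gamma u\in V_p$ is $v\mapsto\Gamma(uv)$. Its norm is at most $\|\Gamma\|\|u\|_\infty$. By (A.4),
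$$\|\Gamma u\|_\infty\le\|\Gamma u\|_W\le\beta\|u\|_\infty. \tag{B.3}$$

For $x\in\mathcal K_p$, put $Rx=\Pi_+(\bar\Theta x)$. Then $JRx=\Gamma(BJx)$, and $BJx\in\mathcal K_p$ has the same modulus as $x$. Hence $Rx\in\mathcal K_p$ and
$$\|Rx\|_\infty\le\|Rx\|_W\le\beta\|x\|_\infty .$$
By (B.3), the map $x\mapsto B\,\Gamma(1+Rx)$ is a contraction of $\mathcal K_p$ in the supremum norm. Its fixed point $x$ satisfies $\|x\|_\infty\le\beta/(1-\beta^2)$.

Put $k=x-\Theta Rx$. Then $k\in\mathcal H^2$ and $\bar\Theta k=\Pi_-(\bar\Theta x)$, so $k\in\mathcal K_{q_0}$. Write $k=r/q_0^*$ with $\deg r<n$, and set $q=q_0-r$. This polynomial is monic of degree $n$, and
$$q/q_0^*=\Theta-k=\Theta(1+Rx)-x .$$
The fixed-point equation says that $x$ is the projection of $\Theta(1+Rx)$ onto $\mathcal K_p$. So $q/q_0^*\in B\mathcal H^2$, and $p$ divides $q$. On the circle,
$$\frac{|q-q_0|}{|q_0|}=|k|\le(1+\beta)\|x\|_\infty\le\frac{\beta}{1-\beta}\le\frac12 .$$

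If $q_0=z^n$, then $\Theta=z^n$ and $r=k$. Applying (A.4) to $Jx\in V_p$ gives
$$\sum_i|a_i|=\|k\|_W\le\|x\|_W+\|Rx\|_W\le\frac{(2d+\beta)\beta}{1-\beta^2}\le\frac12 .$$

Finally, if $\mathbb F=\mathbb R$, average $q$ with its coefficientwise conjugate. This preserves divisibility by $p$ and both bounds. ∎

### B.6 Proof of Theorem 3.1

**Lower bound for convex sets.** We may assume $\delta_-<1$. Put $\eta=\sqrt{(\varepsilon+1/d)/M}<1$. Cut the circle into $m=\lceil\langle g\rangle/\eta\rceil$ arcs with equal values of $\langle g\rangle_I$. Since $\langle g\rangle\ge1$, each arc has $\eta/2\le\langle g\rangle_I\le\eta$.

Let $\mathcal C$ be a feasible set of order $n$, and fix $q_0\in\mathcal C$. For each arc $I$, choose $\theta\in I$ and $\lambda\in E$ with $Q_\lambda(\theta)=g(\theta)$. By Lemma 2.1,
$$Q_\lambda(\omega)\ge e^{-4\pi M\eta}g(\theta)\ge e^{-8\pi M\eta}g(\omega)\qquad(\omega\in I). \tag{B.4}$$
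Some $q\in\mathcal C$ satisfies $\operatorname{dist}(H_{p_\lambda},V_q)\le\varepsilon$. Lemmas 3.2 and 3.3 give
$$\langle G_{q_0}\rangle_I\ \ge\ d\langle Q_\lambda\rangle_I-2\varepsilon d-2\ \ge\ d\langle Q_\lambda\rangle_I-4M\eta\,d\,\langle g\rangle_I . \tag{B.5}$$
The second step uses $2\varepsilon d+2=2M\eta^2d$ and $\eta\le2\langle g\rangle_I$. Inserting (B.4) and summing over the arcs, we obtain
$$n=\langle G_{q_0}\rangle\ge\big(1-(8\pi+4)M\eta\big)\,d\,\langle g\rangle\ge(1-\delta_-)\,d\,\langle g\rangle .$$

**Lower bound for anchored sets.** Take $q_0=z^n$, so that $G_{q_0}\equiv n$. Let $\theta$ maximize $g$, and let $I$ be an arc of the partition containing it. On $I$ we have $Q_\lambda\ge e^{-4\pi M\eta}\|g\|_\infty$ and $g\le\|g\|_\infty$. Dividing (B.5) by $|I|/2\pi$ gives
$$n\ge\big(1-(4\pi+4)M\eta\big)\,d\,\|g\|_\infty\ge(1-\delta_-)\,d\,\|g\|_\infty .$$

**Upper bounds.** Choose an absolute constant $C_1\ge100$ such that $C_0d^{-C_1/8}\le1/(16d^2)$ for all $d\ge2$. Put $\gamma=(C_1M\log d/d)^{1/4}$. If $C$ is large enough, the hypothesis gives $\gamma\le1/40$. Also $d\gamma^3\ge C_1M\log d>16\pi M$.

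Apply Lemma 3.4 with
$$n=\lceil(1+20\gamma)d\langle g\rangle\rceil\le(1+21\gamma)d\langle g\rangle .$$
It gives $\Delta(p,q_0)\le1/(16d^2)$ for every admissible $p$. This is the claim about the center, since the projection of a real filter onto $V_{q_0}$ is real when $q_0$ is.

The set $\{q:|q-q_0|\le\frac12|q_0|\text{ on the circle}\}$ is convex, and its members are stable by Rouché's theorem. By Lemma 3.5 it contains a multiple $q$ of each admissible $p$. Every $b/p\in V_p$ is then represented exactly, with numerator $bq/p$ and denominator $q$.

For the anchored bound, repeat the argument with $\|g\|_\infty$ in place of $\langle g\rangle$, with $q_0=z^n$, and with the $\ell_1$ conclusion of Lemma 3.5. ∎

### B.7 Proof of Theorem 4.1 and Table 4.1

The first equality follows from Theorem 3.1, because $E$ is $M$-regular for some $M$.

For the second, let $z_t(\theta)=\tanh(t/2)e^{i\theta}$, the point at hyperbolic distance $t$ from $0$ in direction $\theta$. If $\lambda$ is at distance $\ell$ from $0$, then
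$$\cosh\ell-\sinh\ell\,\cos(\theta-\arg\lambda)=1/P_\lambda(\theta).$$
The hyperbolic law of cosines therefore gives, uniformly in $\theta$ as $t\to\infty$,
$$\operatorname{dist}_{\rm hyp}(z_t(\theta),E)=t-\log g(\theta)+o(1).$$
The area element is $\sinh t\,dt\,d\theta$. So the $r$-neighborhood of $E$ has area $(1+o(1))\,\pi e^r\langle g\rangle$ as $r\to\infty$.

For convex $E$, the hyperbolic Steiner formula [18] states that this area equals
$$(\operatorname{Area}(E)+2\pi)\cosh r+\operatorname{Perimeter}(E)\sinh r-2\pi .$$
Comparing the coefficients of $e^r$ proves the theorem.

In every row of the table, $\max g=P_\rho(0)=\tau$. For the complex disc, $g\equiv\tau$. For real segments, $g$ does not depend on $\mathbb F$, and $[0,\rho]$ has hyperbolic length $\log\tau$. This gives the last two rows.

For the disc with real coefficients, taking $\lambda=\rho e^{i\theta}$ gives $g\ge\tau/2$. In the other direction, one of $\lambda,\bar\lambda$ is at Euclidean distance at least $|\sin\theta|$ from $e^{i\theta}$, and $P_\lambda(\theta)\le2/|e^{i\theta}-\lambda|$. Hence
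$$g(\theta)\le\tau/2+\min(\tau/2,\,1/|\sin\theta|),$$
and integrating gives the second row. ∎

### B.8 Proof of Proposition 4.2

The filter $H$ is the $H_p$ constructed in B.3 for $p=(z-\rho)^d$. Let $I=[-\theta_0,\theta_0]$ with $\tan(\theta_0/2)=1/\tau$. Then
$$\langle P_\rho\rangle_I=\frac2\pi\arctan\big(\tau\tan(\theta_0/2)\big)=\frac12,\qquad\frac{|I|}{2\pi}\le\frac2{\pi\tau}.$$
Lemma 3.3, followed by Lemma 3.2 with $q_0=z^n$, gives
$$d\,(2^{-1/2}-\varepsilon)^2\le\langle G_q\rangle_I\le\frac{2n}{\pi\tau}+2 .$$
Rearranging proves the bound. ∎
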